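# Pinsker's bound for functions with infinitely many jumps and cusps

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate, under $L_2$ loss and in Gaussian white noise of known level $\tau$, the sum of a function in a Sobolev ball of integer order $m$ and countably many jumps, kinks or cusps. The singularities have finitely many power-type shapes and arbitrary locations. Their sizes are bounded by a nonincreasing summable sequence $(a_k)$.

We give necessary and sufficient conditions on a fixed sequence for the minimax risk to keep the rate, and to keep the exact constant, of the smooth case. For jumps and $m\ge2$ they are $a_k=O(k^{-m})$ and $a_k=o(k^{-m})$. One segmented estimator, which needs only $\tau$ and a lower bound on the exponents of the shapes, attains the rate and the constant whenever they are attainable. For every sequence we also determine the excess of the minimax risk over Pinsker's bound, up to constant factors and an additive term $\tau^2$ times a logarithm. Finally, adding an arbitrary fixed bounded subset of $L_2$ to the Sobolev ball preserves Pinsker's constant if and only if its metric entropy is $o(\varepsilon^{-1/m})$.

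## 1 Introduction

A few discontinuities do not make a curve asymptotically harder to estimate in mean square. Many signals, however, have abrupt changes of all sizes, most of them too small or too close together to be located. This paper determines how many such changes a signal can carry before the accuracy of the smooth case is lost, and how much is then lost.

The location of jumps and cusps has been studied by Korostelev (1987), Müller (1992), Wang (1995) and Verzelen et al. (2023), among many others. For the curve itself, Antoniadis and Gijbels (2002, Proposition 2) show that wavelet detection followed by segmentwise smoothing has risk $O(\tau^{4m/(2m+1)})$. They assume a piecewise Sobolev function with a bounded number of separated jumps, whose sizes are bounded below. In that setting Oudshoorn (1998) obtains the exact constant, which is that of Pinsker (1980). Abramovich, Antoniadis and Pensky (2007) obtain optimal rates with another two-step method, and Pein (2021) fits the jumps and the smooth part jointly. Minimax rates for step signals are given by Gao, Han and Zhang (2020). Besov and bounded variation classes do allow infinitely many jumps (Mammen and van de Geer, 1997; Donoho and Johnstone, 1998), but results for those classes do not say when Pinsker's constant survives.

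We take the theorems of Antoniadis and Gijbels and of Oudshoorn as our reference, and go beyond them in three ways.

1. We drop finiteness, separation and the minimal jump size, and allow power-type singularities of any exponent in $(-1/2,m-1/2)$. For fixed summable bounds on the sizes, we find the exact conditions under which the rate and the constant persist. An estimator given by a convex quadratic programme of polynomial size attains them without knowing the smoothness (Theorem 1).
2. For all such bounds, which may now depend on $\tau$, we find the order of the excess over Pinsker's bound, up to $\tau^2$ times a logarithm (Theorem 2). The excess can be polynomially smaller than the risk of estimating the singular part alone.
3. We characterize all fixed bounded perturbation classes that preserve the constant (Theorem 3).

To our knowledge these results are new, apart from upper bounds on rates that can be deduced from Besov embeddings.

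Section 2 collects known tools. Section 3 presents the model, a general lower bound and the segmented estimator. The main results are stated in Section 4 and illustrated in Section 5. The remaining proofs are in the Appendix.

## 2 Linear filters and their aggregation

We observe $dY(t)=f(t)\,dt+\tau\,dW(t)$ on $[0,1]$, with $\tau$ known, and write $Y=f+\tau\xi$. The minimax risk over a class $\mathcal F$ is $R_\tau(\mathcal F)=\inf_{\hat f}\sup_{f\in\mathcal F}\mathbb E\|\hat f-f\|^2$, where $\|\cdot\|$ is the $L_2$ norm. For an integer $m\ge1$ and $K>0$, let
$$\mathcal W=\{u\in H^m[0,1]:\|u^{(m)}\|^2\le K\},$$
$$P_\tau=(K(2m+1))^{\frac1{2m+1}}\Big(\frac{m}{\pi(m+1)}\Big)^{\frac{2m}{2m+1}}\tau^{\frac{4m}{2m+1}}.$$
Pinsker's theorem says that $R_\tau(\mathcal W)\sim P_\tau$ as $\tau\to0$; see Nussbaum (1985) for the nonperiodic case. Unless stated otherwise, positive constants $c,C$ depend only on $m$, $K$ and the shapes of Section 3.

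Let $(e_k)_{k\ge1}$ be an orthonormal basis in which $\|v^{(m)}\|^2=\sum_k(\pi\omega_k)^{2m}\langle v,e_k\rangle^2$, with $0=\omega_1=\dots=\omega_m<\omega_{m+1}\le\cdots$. Periodic functions have codimension $m$ in $H^m$, so the min–max principle gives $k-m-1\le\omega_k\le k$.

For real $M>0$, let $B_M$ be the diagonal operator with entries $\beta_k=\min\{1,(\omega_k/M)^m\}$. Pinsker's filter is $\Lambda_M=\mathrm{Id}-B_M$, with entries $\lambda_k=1-\beta_k$. We have
$$\|B_Mv\|\le\|v\|,\qquad \|B_Mv\|\le(\pi M)^{-m}\|v^{(m)}\|.\tag{1}$$
Put $\mu=2m^2/((m+1)(2m+1))<1$. Comparison with integrals gives, uniformly in $M$,
$$\sum_k\lambda_k^2=\mu M+O(1),\qquad\sum_k\beta_k\lambda_k=\frac{\mu M}{2m}+O(1).\tag{2}$$
The optimal cut-off is
$$N=\Big\lceil\Big(\frac{2mK}{\mu\pi^{2m}\tau^2}\Big)^{1/(2m+1)}\Big\rceil .$$
For small $\tau$ it satisfies
$$\frac{K}{(\pi N)^{2m}}=\frac{\mu N\tau^2}{2m}+O(\tau^2),\qquad P_\tau=\frac{K}{(\pi N)^{2m}}+\mu N\tau^2+O(\tau^2)\asymp N\tau^2.\tag{3}$$

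We combine estimators by $Q$-aggregation (Dai, Rigollet and Zhang, 2012). Let $\hat f_j=A_jY+h_j$ be a countable family, with $h_j\in L_2$, $A_j$ of finite rank and $\|A_j-A_k\|_{\rm op}\le2$. Let the weights $\ell_j$ satisfy $\sum_je^{-\ell_j}\le1$. For a finitely supported probability vector $\theta$, put $\hat f_\theta=\sum_j\theta_j\hat f_j$ and
$$\mathrm{Cr}(\theta)=\|\hat f_\theta\|^2-2\langle Y,\hat f_\theta\rangle+\sum_j\theta_j\Big\{2\tau^2\operatorname{tr}A_j+\tfrac12\|\hat f_j-\hat f_\theta\|^2+80\tau^2\ell_j\Big\}.$$
The *aggregate* is $\hat f=\hat f_{\hat\theta}$, where $\hat\theta$ is a measurable choice minimizing $\mathrm{Cr}$ to within $\tau^2/2$.

**Proposition 1 (after Bellec (2018), Theorem 5.1).** *For every $f\in L_2$,*
$$\mathbb E\|\hat f-f\|^2\le\inf_k\{\mathbb E\|\hat f_k-f\|^2+80\tau^2\ell_k\}+\tau^2 .$$

Bellec treats finite families in $\mathbb R^n$, so we adapt his argument in the Appendix. We also need a standard testing bound.

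**Lemma 1.** *Let $J\ge2$ points lie in a ball of radius $\varrho$ and be at least $d$ apart. One of them, chosen uniformly, is observed in white noise of level $\sigma$. If $\varrho^2/\sigma^2\le\frac12\log J$, the quadratic Bayes risk is at least $d^2/30$.*

**Proof.** Let $\mathbb P_0$ correspond to the centre of the ball. For disjoint events $E_j$, Cauchy–Schwarz gives $\mathbb P_j(E_j)\le e^{\varrho^2/(2\sigma^2)}\mathbb P_0(E_j)^{1/2}$. The average over $j$ is at most $J^{-1/4}$. Hence the point nearest to any estimate is wrong with probability at least $1-2^{-1/4}$, and the loss is then at least $d^2/4$. $\square$

## 3 A white noise model with infinitely many singularities

We assume the following.

**A1:** $f=u+g$ with $u\in\mathcal W$.

**A2:** $\Phi$ is a nonempty finite set of *shapes*. A shape $\varphi$ equals $c_+x^\alpha$ for $x>0$ and $c_-|x|^\alpha$ for $x<0$, and is not almost everywhere equal to a polynomial. Its exponent $\alpha=\alpha_\varphi$ lies in $(-1/2,\,m-1/2)$.

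**A3:** For each $\varphi\in\Phi$, $(a_{\varphi,k})_{k\ge1}$ is a nonnegative, nonincreasing, summable sequence, and
$$g=\sum_{\varphi\in\Phi}\sum_{k\ge1}c_{\varphi,k}\,\varphi(\cdot-t_{\varphi,k}),\qquad|c_{\varphi,k}|\le a_{\varphi,k},\quad t_{\varphi,k}\in[0,1].$$

Jumps have $\alpha=0$ and kinks have $\alpha=1$. The range in **A2** is exactly that in which a shape is locally in $L_2$ but not locally in $H^m$. The locations may be dense and may coincide.

We call $a$ the *profile*, write $\mathcal G(a)$ for the set in **A3**, and put $\mathcal F(a)=\mathcal W+\mathcal G(a)$. The index $\varphi$ is omitted when one shape is under discussion.

### 3.1 The cost of not knowing the singular part

If $g$ were known, $\Lambda_NY+B_Ng$ would have risk at most $P_\tau+O(\tau^2)$. This suggests that what matters is the difficulty of estimating $B_Ng$.

For a nonempty set $\mathcal G\subset L_2$, let $\tau^2\rho_M(\mathcal G)$ be the supremum, over finitely supported priors on $\mathcal G$, of the Bayes risk for estimating $B_Mg$ from $g+\tau\xi$. Since $0\in\mathcal W$ and $B_M$ is a contraction,
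$$R_\tau(\mathcal W+\mathcal G)\ge R_\tau(\mathcal G)\ge\tau^2\rho_M(\mathcal G).\tag{4}$$
For $M=N$, this cost comes on top of Pinsker's bound.

**Proposition 2.** *For $\tau\le\tau_0(m,K)$ and every nonempty $\mathcal G\subset L_2$,*
$$R_\tau(\mathcal W+\mathcal G)\ge P_\tau+\tfrac12\tau^2\rho_N(\mathcal G)-C\tau^2\log N .$$

**Proof.** Take $M=N$ and $\mathcal J=\{k:0<\beta_k<1\}$. Let $\Lambda'$ be $\Lambda_N$ with the entries outside $\mathcal J$ set to zero. Start from the Gaussian prior
$$u=\tau\sum_{k\in\mathcal J}(\lambda_k/\beta_k)^{1/2}\zeta_ke_k,$$
where the $\zeta_k$ are independent standard normal variables.

Put $Q=\|B_Nu\|^2/\tau^2=\sum\beta_k\lambda_k\zeta_k^2$ and $Q_0=K(\pi N)^{-2m}/\tau^2$. Then $u\in\mathcal W$ if and only if $Q\le Q_0$. By (2) and (3), $\mathbb EQ=Q_0+O(1)$. The weights $\beta_k\lambda_k$ are bounded and $\operatorname{Var}Q\asymp N$. By the Berry–Esseen theorem, for a sufficiently large constant $C_1$ and all large $N$, the event
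$$E=\{Q_0-C_1\le Q\le Q_0\}$$
has probability $\bar p\ge N^{-1/2}$.

Let $Y_0=u+\tau\xi$. Under the Gaussian prior, $u$ given $Y_0$ is Gaussian with mean $\Lambda'Y_0$ and covariance at most $\tau^2\mathrm{Id}$. Let $p=\mathbb P(E\mid Y_0)$ under this prior.

Now condition the prior on $E$, and write the new posterior mean as $\hat u=\Lambda'Y_0+s$. Jensen's inequality gives $e^{t\langle v,s\rangle}\le e^{t^2\tau^2/2}/p$ for all unit vectors $v$ and all $t>0$. Hence $\|s\|^2\le2\tau^2\log(1/p)$. The new law of $Y_0$ has density $p/\bar p$ with respect to the old one. By concavity of $x\log(1/x)$, under the new law,
$$\mathbb E\|s\|^2\le2\tau^2\log(1/\bar p)\le\tau^2\log N .$$
Therefore, by (2) and (3),
$$\mathbb E\|u-\hat u\|^2=\tau^2\,\mathbb EQ+\tau^2\sum_{\mathcal J}\lambda_k^2-\mathbb E\|s\|^2\ge P_\tau-C\tau^2\log N.$$

Draw $g$ independently from a finitely supported prior on $\mathcal G$. Then $\hat u=\mathbb E(u\mid Y,g)$, so every estimator satisfies
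$$\mathbb E\|\hat f-f\|^2=\mathbb E\|u-\hat u\|^2+\mathbb E\|\hat f-g-\hat u\|^2 .$$
The last term is at least
$$\tfrac12\mathbb E\|(\hat f-\Lambda'Y)-(\mathrm{Id}-\Lambda')g\|^2-\mathbb E\|s\|^2.$$
Deleting the first $m$ coordinates turns $(\mathrm{Id}-\Lambda')g$ into $B_Ng$. Moreover, $Y$ is $g+\tau\xi$ plus the independent variable $u$. The first expectation is thus at least the Bayes risk for estimating $B_Ng$ from $g+\tau\xi$. Take the supremum over priors. $\square$

### 3.2 A segmented estimator

We keep the idea of smoothing on segments but do not try to locate each singularity. The segmentations are the recursive dyadic partitions of Donoho (1997). Fix $r\ge1$.

**S1:** Consider all positive integers $m\le\log(1/\tau)$ and $M\le1/\tau$, and all dyadic intervals $I$ with $|I|\ge\tau^r$. Transport $B_{M|I|}$ to $I$ by an affine change of variable, and call the result $B_I^0$. Let $\Pi_I$ be the orthogonal projector onto the image under $B_I^0$ of the polynomials of degree at most $m+1$. Put $B_I=(\mathrm{Id}-\Pi_I)B_I^0$ and $\Lambda_I=\mathrm{Id}-B_I$.

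**S2:** For each $m$, $M$ and each partition $\mathcal P$ of $[0,1]$ into such intervals, form the estimator equal to $\Lambda_IY$ on each $I\in\mathcal P$.

**S3:** Aggregate these with $\ell=2\log(2m)+2\log(2M)+2|\mathcal P|$. Call the result $\hat f_{\rm seg}$.

There are at most $4^{k-1}$ dyadic partitions with $k$ cells, so $\sum e^{-\ell}\le1$. Each $B_I$ is a contraction, so Proposition 1 applies.

The operator $B_I$ satisfies (1) on $I$ and annihilates polynomials of degree at most $m+1$. Since $\Lambda_I=\Pi_I+(\mathrm{Id}-\Pi_I)(\mathrm{Id}-B_I^0)$, (2) bounds its Hilbert–Schmidt norm:
$$\|\Lambda_I\|_{\rm HS}^2\le\mu M|I|+C.\tag{5}$$

Step **S3** does not require listing the partitions. Let $p_{m,M,I}$ be the total weight of the candidates with parameters $m,M$ that have $I$ as a cell. Then $\mathrm{Cr}$ equals $\frac12\|\sum p_{m,M,I}\Lambda_IY\|^2$ plus a linear function of $p$. By induction on the depth, the feasible $p$ are exactly the nonnegative arrays for which the sums $\sum_{I\ni x}p_{m,M,I}$ do not depend on $x$ and add up to one over $(m,M)$. This is a convex quadratic programme of size polynomial in $1/\tau$.

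## 4 Estimating the function

Write $T_\varphi(n)=\sum_{k>n}a_{\varphi,k}$.

**Theorem 1.** *Fix $m$, $K$, $\Phi$ and $a$ as in **A1–A3**. Let $r\ge1$ satisfy $r(\alpha_\varphi+1/2)>1$ for all $\varphi\in\Phi$; the value $r=3$ covers all nonnegative exponents. The following are equivalent:*

*(a) $T_\varphi(n)=o(n^{\alpha_\varphi+1-m})$ as $n\to\infty$, for every $\varphi\in\Phi$;*

*(b) $R_\tau(\mathcal F(a))\sim P_\tau$ as $\tau\to0$;*

*(c) $\sup_{f\in\mathcal F(a)}\mathbb E\|\hat f_{\rm seg}-f\|^2\sim P_\tau$ as $\tau\to0$.*

*The equivalence also holds with $O$ in place of $o$ in (a), and with $=O(P_\tau)$ in place of $\sim P_\tau$ in (b) and (c).*

To measure the excess, take an integer $M\ge1$ and a shape $\varphi$. Put
$$b_k=\frac{a_{\varphi,k}}{\tau M^{\alpha+1/2}},\qquad L_n=\log\frac{eM}{n},$$
$$\Psi_\varphi(M)=\min_{1\le n\le M}\Big\{nL_n+\sum_{k\le n}\log_+b_k+\sqrt{L_n}\sum_{k>n}b_k\Big\}.$$
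Let $\Psi=\sum_\varphi\Psi_\varphi$, let $\bar a=\max_\varphi a_{\varphi,1}$, and set
$$\Delta=\min_{M\ge N}\{M-N+\Psi(M)\}.$$

**Theorem 2.** *There are $c,C,\tau_0>0$, depending only on $m$, $K$ and $\Phi$, such that for all $\tau\le\tau_0$ and all profiles as in **A3**,*
$$c\,\tau^2\Delta-C\tau^2\log\frac{1+\bar a}{\tau}\ \le\ R_\tau(\mathcal F(a))-P_\tau\ \le\ C\tau^2\Delta .$$
*The upper bound is attained by an estimator that depends only on $\tau$ and $\Phi$.*

The last result makes no assumption on the form of the perturbation. Let $H(\varepsilon)$ be the logarithm of the least number of closed $L_2$ balls of radius $\varepsilon$ that cover $\mathcal G$.

**Theorem 3.** *Let $\mathcal G\subset L_2[0,1]$ be nonempty, bounded and independent of $\tau$. Then $R_\tau(\mathcal W+\mathcal G)\sim P_\tau$ if and only if $H(\varepsilon)=o(\varepsilon^{-1/m})$ as $\varepsilon\to0$. In that case the bound is attained by an estimator that depends only on $\tau$ and $\mathcal G$.*

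**Remarks**

1. If $\alpha\ge m-1$, condition (a) follows from summability. If $\alpha<m-1$, it is equivalent to $a_k=o(k^{\alpha-m})$, since $ka_{2k}\le T(k)$. The same holds with $O$.

2. Let $f$ satisfy the assumptions of Antoniadis and Gijbels, with at most $D$ jumps and segments longer than $\kappa$. Subtracting the jumps of $f,\dots,f^{(m-1)}$ with the shapes $x^l\mathbf 1_{x>0}$, $0\le l<m$, leaves an element of $\mathcal W$. By Sobolev's inequality, the coefficients are bounded in terms of $m,K,\kappa$ and $\|f\|_\infty$. Their setting is therefore the case $T_\varphi(D)=0$. Theorem 1 gives their rate and Oudshoorn's constant adaptively, uniformly on sets bounded in sup norm.

3. Requiring distinct locations does not change the minimax risk. Such functions are dense in $\mathcal F(a)$, and every risk function is lower semicontinuous by Fatou's lemma. Our lower bounds do use clusters of nearby singularities, so they make no claim under a separation condition.

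4. Theorem 2 gives the order of the excess, not its constant, and its lower bound may be uninformative when $\Delta$ is only logarithmic. We claim no efficient algorithm for the estimators of Theorems 2 and 3. Sufficiency in Theorem 3 follows quickly from Bellec's inequality; necessity rests on Proposition 2.

## 5 An illustrative example

Take one shape and $a_k=Ak^{-s}$, with $A>0$ and $s>1$. Put $\sigma=s+\alpha$. Constants may now depend on $s$, and in (i) and (iii) also on $A$.

We have $b_k=(x/k)^s$, where $x^s=A/(\tau M^{\alpha+1/2})$. Suppose that $\log(eM)\le x\le M$. Then $\sum_{k\le n}\log_+b_k\le snL_n$, so
$$\Psi(M)\asymp\min_{n}\{nL_n+\sqrt{L_n}\,x^sn^{1-s}\}\asymp x\,\{\log(eM/x)\}^{1-1/(2s)}.$$
Indeed, the first term increases with $n$, the second decreases, and they balance at $n\asymp x\{\log(eM/x)\}^{-1/(2s)}$. When $\Psi(N)=O(N)$, only $M\le2N$ matters for the order of $\Delta$. Theorem 2 gives three regimes.

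**(i)** If $\sigma>m$, then
$$R_\tau(\mathcal F(a))-P_\tau\asymp\tau^2N^{(m-\alpha)/s}(\log N)^{1-1/(2s)}.$$

**(ii)** If $\sigma=m$, the rate is kept and the constant is lost. For small $A$, both the lower and the upper limit of $R_\tau(\mathcal F(a))/P_\tau-1$ are of order $A^{1/s}\{\log(1/A)\}^{1-1/(2s)}$.

**(iii)** If $\sigma<m$, then $R_\tau(\mathcal F(a))\asymp\tau^{4\sigma/(2\sigma+1)}$. For the upper bound, take $n=M=\lceil(A/\tau)^{2/(2\sigma+1)}\rceil$. For the lower bound, use $\Psi(M)\ge cM^{1/2-\sigma}/\tau$, which holds for every $M$.

For any $\sigma$, the choice of $M$ in (iii), with (4) and Lemma 3 below, gives $R_\tau(\mathcal G(a))\gtrsim\tau^{4\sigma/(2\sigma+1)}$. In regime (i) this is polynomially larger than the excess.

For instance, take $m=2$ and jumps of sizes at most $k^{-4}$. Estimating the jump part alone costs at least a multiple of $\tau^{16/9}$. Yet it raises the minimax risk above Pinsker's bound only by an amount of order $\tau^{9/5}\{\log(1/\tau)\}^{7/8}$.

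## 6 Appendix: Proofs

For a shape $\varphi$ and a cut-off $M$, write
$$\varphi_t=\tau M^{\alpha+1/2}\varphi(\cdot-t)=\tau M^{1/2}\varphi(M(\cdot-t)).$$
The contribution of $\varphi$ to $g\in\mathcal G(a)$ is then $\sum_kx_k\varphi_{t_k}$ with $|x_k|\le b_k$.

### 6.1 Proof of Proposition 1

Fix $k$. Put $Z_j=\tau\langle\xi,\hat f_j\rangle-\tau^2\operatorname{tr}A_j$ and
$$U=\sup_j\{2(Z_j-Z_k)-\tfrac14\|\hat f_j-\hat f_k\|^2-80\tau^2\ell_j\}.$$
For a given $j$, write $V=(\hat f_j-\hat f_k)/\tau=D\xi+d$, where $D=A_j-A_k$. Put $X=(Z_j-Z_k)/\tau^2=\langle\xi,V\rangle-\operatorname{tr}D$. Both depend on a finite-dimensional projection of $\xi$.

Let $t=1/20$. The change of variable $\xi\mapsto\xi-tV$ gives
$$\mathbb Ee^{tX-t^2\|V\|^2/2}=\frac{e^{-t\operatorname{tr}D}}{\det(\mathrm{Id}-tD)}\le e^{t^2\|D\|_{\rm HS}^2}.$$
A Gaussian integral gives
$$\mathbb Ee^{-2t^2\|V\|^2}\le\det(\mathrm{Id}+4t^2D^*D)^{-1/2}\le e^{-t^2\|D\|_{\rm HS}^2}.$$
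By Cauchy–Schwarz, $\mathbb E\exp\{(2X-\|V\|^2/4)/80\}\le1$. Summing over $j$ yields $\mathbb Ee^{U/(80\tau^2)}\le1$. So $U$ is almost surely finite and $\mathbb EU\le0$.

We use two identities:
$$\mathrm{Cr}(\theta)+\|f\|^2=\|\hat f_\theta-f\|^2+\sum_j\theta_j\{\tfrac12\|\hat f_j-\hat f_\theta\|^2-2Z_j+80\tau^2\ell_j\},$$
$$\sum_j\theta_j\|\hat f_j-\hat f_\theta\|^2+\|\hat f_\theta-\hat f_k\|^2=\sum_j\theta_j\|\hat f_j-\hat f_k\|^2.$$
Since $\|\hat f_\theta-f\|^2\ge\frac12\|\hat f_\theta-\hat f_k\|^2-\|\hat f_k-f\|^2$, they show that $\mathrm{Cr}(\theta)+\|f\|^2\ge-\|\hat f_k-f\|^2-2Z_k-U$. Thus $\hat\theta$ exists, and it can be selected measurably among rational vectors.

The criterion is $\frac12\|\hat f_\theta\|^2$ plus a linear function. Compare $\hat\theta$ with the midpoint of $\hat\theta$ and the vertex $\delta_k$. This gives
$$\mathrm{Cr}(\hat\theta)\le\mathrm{Cr}(\delta_k)-\tfrac14\|\hat f-\hat f_k\|^2+\tau^2.$$
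The identities now yield $\|\hat f-f\|^2\le\|\hat f_k-f\|^2+80\tau^2\ell_k+\tau^2+U$. Take expectations. $\square$

### 6.2 The upper bound in Theorem 2

The candidates have the form $\Lambda_MY+B_Mh$, as in partial linear smoothing (Speckman, 1988; Pein, 2021). A deterministic approximation $h$ of $g$ would leave a cross term between $u$ and $g-h$. We remove it by an unbiased random approximation, which combines Maurey's sampling argument (Pisier, 1981) with a randomized telescoping sum in the spirit of Rhee and Glynn (2015).

*Step 1: one singularity.* Put $\nu=\min(\alpha+1/2,1/2)$. We claim that
$$\|B_M\varphi_t\|\le C\tau,\qquad\|B_M(\varphi_t-\varphi_s)\|\le C\tau(M|t-s|)^\nu\quad\text{if }M|t-s|\le1.\tag{6}$$
Use a smooth cut-off to write $\varphi=w+v$, where $w$ has compact support and $v$ vanishes near $0$. Since $\alpha<m-1/2$, both $v^{(m)}$ and $v^{(m+1)}$ lie in $L_2(\mathbb R)$.

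Also $\|w(\cdot-h)-w\|_{L_2(\mathbb R)}\le C|h|^\nu$ for $|h|\le1$. To see this, use $|w(x)|\le C|x|^\alpha$ for the integral over $|x|\le2|h|$, and $|w'(x)|\le C|x|^{\alpha-1}$ for the rest. After rescaling, apply the first bound in (1) to $w$ and the second to $v$. This proves (6).

*Step 2: the estimator.* Take positive integers $m$ and $M$ and, for each shape, an integer $n=n_\varphi\in[1,M]$. Write $L=L_n$. For $i\ge0$, let $D_i$ be the grid of mesh $2^{-i}/M$ in $[0,1]$.

An *atom* is a function $z\varphi_t$ with $z\in\mathbb Z\setminus\{0\}$, labelled by an $i$ such that $t\in D_i$. Its *cost* is $L+2(1+i+\log|z|)$. The cost of a finite multiset of atoms is the sum of their costs.

For each shape, the sum of $e^{-\rm cost}$ over atoms is at most
$$\frac{n}{e^3M}\cdot\frac{\pi^2}{3}\sum_{i\ge0}2M2^ie^{-2i}\le\frac n2.$$
The sum over multisets is therefore $\prod(1-e^{-\rm cost})^{-1}\le e^{n}$.

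We aggregate all estimators $\Lambda_MY+B_Mh$, where $h$ is the sum of a finite multiset of atoms, with weights
$$\ell=2\log(2m)+2\log(2M)+2\sum_\varphi n_\varphi+\mathrm{cost}(h).$$
These satisfy $\sum e^{-\ell}\le1$.

Now fix the true $m$, an integer $M\ge N$, and the $n_\varphi$ attaining $\Psi_\varphi(M)$. Write $B=B_M$. Since $nL_n\ge\max\{n,\log(eM)\}$, we have $\ell\le C\Psi(M)+\mathrm{cost}(h)$.

*Step 3: random approximation.* Suppose that $Bg=Bg_0+\sum_jy_jBv_j$, where $y_j\ge0$ and $g_0,v_j$ are finite sums of atoms. Define the *charge* of this representation as
$$\mathrm{cost}(g_0)+\sum_jy_j\{\tau^{-2}\|Bv_j\|^2+\mathrm{cost}(v_j)\}.$$
If the charge is finite, so is $\sum y_j$. Let $h=g_0+\sum_j\eta_jv_j$, where the $\eta_j$ are independent Poisson variables with means $y_j$. This sum is almost surely finite and $\mathbb E\,Bh=Bg$. Hence
$$\mathbb E\|B(f-h)\|^2=\|Bu\|^2+\sum_jy_j\|Bv_j\|^2 .$$
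Some realization therefore satisfies
$$\|B(f-h)\|^2+80\tau^2\,\mathrm{cost}(h)\le\|Bu\|^2+80\tau^2\cdot\text{charge}.\tag{7}$$

*Step 4: a representation of charge at most $C\Psi(M)$.* Charges add, so we treat one term $x\varphi_t$ at a time. Let $t(i)$ be the largest point of $D_i$ not exceeding $t$. Put $d_0=\varphi_{t(0)}$ and $d_i=\varphi_{t(i)}-\varphi_{t(i-1)}$ for $i\ge1$. By (6), $\|Bd_i\|\le C\tau2^{-i\nu}$ and $B\varphi_t=\sum_iBd_i$.

Let $z_i=\lceil2^{i\nu}\sqrt L\rceil$. Write $xd_i=yv$ with $v=\pm z_id_i$ and $y=|x|/z_i$. Then $v$ is a sum of at most two atoms, $\|Bv\|^2\le C\tau^2L$, and $\mathrm{cost}(v)\le C(L+i)$. So $xd_i$ has charge at most $C|x|\sqrt L(1+i)2^{-i\nu}$, and
$$x\sum_{i\ge i_0}d_i\quad\text{has charge at most}\quad C|x|\sqrt L\,2^{-i_0\nu/2}.\tag{8}$$

For $k>n$, apply (8) with $i_0=0$. The charge is at most $Cb_k\sqrt L$.

For $k\le n$, write $x_k=z+x'$ with $z$ an integer, $|z|\le b_k$ and $|x'|<1$. By (8), the part $x'$ has charge at most $C\sqrt L$. If $z\ne0$, take $i_0=\lceil(2/\nu)\log_2|z|\rceil$ and put the atom $z\varphi_{t(i_0)}$ into $g_0$. Its cost is at most $C(L+\log_+b_k)$. By (8), the remainder $z\sum_{i>i_0}d_i$ has charge at most $C\sqrt L$.

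Summing over $k$ and $\varphi$ gives a total charge of at most $C\Psi(M)$.

*Step 5: conclusion.* The candidate $\Lambda_MY+Bh$ has risk $\|B(f-h)\|^2+\tau^2\sum\lambda_k^2$. By Proposition 1, (7) and (1)–(3), the risk of the aggregate is at most
$$K(\pi M)^{-2m}+\mu M\tau^2+C\tau^2\Psi(M)\le P_\tau+C\tau^2\{M-N+\Psi(M)\}.$$
Minimize over $M\ge N$. $\square$

### 6.3 The lower bound in Theorem 2

We first build an almost orthonormal system of wavelets out of a given shape. For an interval $I$ with left endpoint $t$, write $\chi_I=|I|^{-1/2}\chi((\cdot-t)/|I|)$. Let $q=m+3$, and let $|x|$ denote the Euclidean norm of a vector $x$.

**Lemma 2.** *For each shape there is a function $\chi=\sum_{i=1}^qc_i\varphi(\cdot-s_i)$, with $s_i\in[0,1]$, having the following property. For every $M\ge1$ and every finite family of nonoverlapping intervals $I\subset[0,1]$ with $|I|\le1/M$,*
$$\Big\|\sum_Ix_I\chi_I\Big\|\le2|x|,\qquad\Big\|B_M\sum_Ix_I\chi_I\Big\|\ge c|x| .$$

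**Proof.** Let $\chi_0$ be the difference of order $m+2$ of $\varphi$, with unit step. It is $O(|y|^{-2})$ as $|y|\to\infty$. It is nonzero, because near each knot it is a smooth function plus a nonzero multiple of a translate of $\varphi$. Normalize it in $L_2(\mathbb R)$.

The $m$th derivatives of functions in $C_c^\infty(\mathbb R)$ are dense in $L_2(\mathbb R)$. Choose such a derivative $\psi_0$ of unit norm with $\|\chi_0-\psi_0\|_{L_2(\mathbb R)}\le1/8$.

Put $\chi(y)=T^{1/2}\chi_0(T(y-\frac12))$, and define $\psi$ from $\psi_0$ in the same way. For large $T$, the knots of $\chi$ lie in $[0,1]$ and $\psi=\eta^{(m)}$ with $\eta\in C_c^\infty(0,1)$. Moreover, $|\chi(y)|\le CT^{-3/2}(y-\frac12)^{-2}$ outside $[0,1]$.

The $\psi_I$ are orthonormal. The functions $(\chi_I-\psi_I)\mathbf 1_I$ are orthogonal and have norms at most $1/8$. For the tails we use duality with the Hardy–Littlewood maximal function $v^*$, as in Fefferman and Stein (1971). For $v\in L_2(\mathbb R)$,
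$$\int_{I^c}|\chi_Iv|\le CT^{-3/2}|I|^{1/2}\inf_Iv^*\le CT^{-3/2}\|v^*\|_{L_2(I)} .$$
Cauchy–Schwarz and the maximal inequality give $\|\sum x_I\chi_I\mathbf 1_{I^c}\|\le CT^{-3/2}|x|$. For a fixed large $T$ we obtain
$$\Big\|\sum x_I(\chi_I-\psi_I)\Big\|\le|x|/4,$$
which proves the first bound.

Let $\Pi$ project onto the span of the $e_k$ with $\omega_k\le\varepsilon M$. For a unit vector $v$ in this span, integration by parts gives
$$\Big|\Big\langle\sum x_I\psi_I,v\Big\rangle\Big|\le\|\eta\|M^{-m}|x|\,\|v^{(m)}\|\le\|\eta\|(\pi\varepsilon)^m|x|.$$
Fix $\varepsilon\le1$ so that this is at most $|x|/4$. Then $\|(\mathrm{Id}-\Pi)\sum x_I\chi_I\|\ge|x|/2$, and the second bound holds with $c=\varepsilon^m/2$. $\square$

**Lemma 3.** *For every integer $M\ge1$,*
$$\rho_M(\mathcal G(a))\ge c\min\{\Psi(M),M\}-C\log(eM)-C\log_+(\bar a/\tau).$$

**Proof.** It suffices to use the shape with the largest $\Psi_\varphi(M)$. We use the usual prior of sparse estimation, with one spike in each block.

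Take intervals $I_{k,i}$, $1\le i\le p_k$, forming a family as in Lemma 2, and numbers $x_k$ with $x_k^2\le\frac18\log(2p_k)$. Suppose that all functions $\tau\sum_k\pm x_k\chi_{I_{k,i_k}}$ lie in $\mathcal G(a)$. We claim that
$$\rho_M\ge c\sum_kx_k^2.\tag{9}$$

Choose the signs and the $i_k$ independently and uniformly. Write $g=\tau S\theta$, where $S\theta=\sum\theta_I\chi_I$. Project an estimator of $B_Mg$ onto the range of $B_MS$ and invert. By Lemma 2, this gives an estimator of $\theta$ whose error is at most $C/\tau$ times the original error.

Since $\|S\|_{\rm op}\le2$, the observation $g+\tau\xi$ can be generated from $\theta+\xi'/2$, with $\xi'$ standard normal: apply $\tau S$ and add independent noise of covariance $\tau^2(\mathrm{Id}-SS^*/4)$. In the experiment $\theta+\xi'/2$ the blocks $k$ are independent, and Lemma 1 applies to each with $J=2p_k$. This proves (9).

If $|I|=1/(Mp)$, then $\tau x\chi_I$ is a combination of $q$ functions $\varphi_t$, with coefficients at most $C_0|x|p^{\alpha+1/2}$ in modulus, where $C_0=\max|c_i|$. Put $c_0=\min(1/C_0,1/3)$. We apply (9) in two ways.

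*Narrow spikes.* For each $k\le M$ with $b_{qk}\ge1$, cut $[(k-1)/M,k/M]$ into $p_k=\lfloor b_{qk}^{1/(\alpha+1)}\rfloor$ equal parts. Take $x_k=c_0\sqrt{\log(2p_k)}\le c_0\sqrt{p_k}$. The coefficients are at most $p_k^{\alpha+1}\le b_{qk}$, so the singularities numbered $q(k-1)+1,\dots,qk$ can form the $k$th spike. By (9) and the monotonicity of $b$,
$$\sum_{k\le M}\log_+b_k\le q\log_+b_1+q\sum_{k\le M}\log_+b_{qk}\le q\log_+(\bar a/\tau)+C\rho_M.\tag{10}$$

*Spikes made of clusters.* Let $n$ be the least integer in $[1,M]$ with $\sum_{k>n}b_k\le n\sqrt{L_n}$, and let $n=M$ if there is none. In both cases
$$\min\{\Psi_\varphi(M),M\}\le2nL_n+\sum_{k\le M}\log_+b_k.\tag{11}$$
If $n\le2q$, then $nL_n\le2q\log(eM)$, and (10) and (11) prove the lemma.

Otherwise put $j=n-1$ and $z=\sqrt{L_n}$, so that $\sum_{k>j}b_k>jz$. There are at least $j/2$ disjoint finite sets of indices, each with $\sum b_k\ge z$. If $b_j\ge z$, take the first $j$ singletons. If $b_j<z$, group the indices beyond $j$ consecutively into sets with sums in $[z,2z)$. The singularities of one set, placed at a common point $t$, produce any $x\varphi_t$ with $|x|\le z$.

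We can thus form $n'=\lfloor j/(2q)\rfloor\ge n/(8q)$ spikes with $x_k=c_0z$. Give each its own $p=\lfloor M/n'\rfloor$ intervals of length $1/M$. Since $2p\ge M/n'\ge eM/n$, we have $x_k^2\le\frac18\log(2p)$. Then (9) gives $\rho_M\ge cnL_n$. Combine this with (10) and (11). $\square$

We now prove the lower bound. Put $\mathcal E=\{R_\tau(\mathcal F(a))-P_\tau\}/\tau^2$ and $l=\log\{(1+\bar a)/\tau\}$. Proposition 2 and Lemma 3 give
$$\mathcal E\ge c\min\{\Psi(N),N\}-Cl.$$
If $\Psi(N)\le N$, this suffices, because $\Delta\le\Psi(N)$.

Otherwise $\mathcal E\ge cN-Cl$. Taking $n=1$ shows that $\Psi(M)\le M$ for large $M$. So there is an $M\ge N$ with $\Psi(M)>M$ and $\Psi(M+1)\le M+1$. For this $M$ we have $\Delta\le4M$, while (3), (4) and Lemma 3 give $\mathcal E\ge cM-CN-Cl$. A suitable fixed convex combination of the two bounds on $\mathcal E$ removes the term in $N$. It yields $\mathcal E\ge c'M-Cl\ge c'\Delta/4-Cl$. $\square$

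### 6.4 Proof of Theorem 1

Constants may now depend on the fixed profile. Proposition 2 gives $R_\tau(\mathcal F(a))\ge(1-o(1))P_\tau$, so (c) implies (b).

*(b) implies (a).* By Theorem 2, $\Delta=o(N)$, or $\Delta=O(N)$ in the second version. The minimizing $M$ satisfies $N\le M\le C'N$ for a fixed integer $C'$. For each shape, the definition of $\Psi_\varphi$ gives $\sum_{k>M}b_k\le\Delta$. Since $\tau\asymp N^{-m-1/2}$,
$$T_\varphi(C'N)\le\tau M^{\alpha+1/2}\Delta\le C(\Delta/N)\,N^{\alpha+1-m}.$$
As $\tau\to0$, $N$ runs through all large integers. Since $T_\varphi$ is monotone, (a) follows in both versions.

*(a) implies (c).* Take the true $m$ and $M=N$; both are available in **S1** for small $\tau$. We construct a partition by a stopping rule of the type used by Birman and Solomyak (1967).

Fix $w\ge2$. Start from the uniform dyadic partition with cell length in $(w/(2N),w/N]$. Repeatedly halve every cell $I$ with $\|B_Ig\|>\tau$.

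Put $\Gamma(I,t)=\|B_I\varphi_t\|/\tau$. Then
$$\Gamma(I,t)\le C(N|I|)^{\alpha+1/2}\Big(1+\frac{\operatorname{dist}(t,I)}{|I|}\Big)^{\alpha-m-2}.\tag{12}$$
If $\operatorname{dist}(t,I)\le|I|$, this holds because $B_I$ is a contraction. Otherwise, first subtract the Taylor polynomial of degree $m+1$, which $B_I$ annihilates.

In particular, $\|B_Ig\|\le C\sum_\varphi|I|^{\alpha_\varphi+1/2}$. By the choice of $r$, for small $\tau$ no cell of length at most $2\tau^r$ is split. The rule therefore stops at a partition $\mathcal P$ allowed in **S2**, and $\sum_{I\in\mathcal P}\|B_Ig\|^2\le\tau^2|\mathcal P|$. By Proposition 1, (1), (3) and (5),
$$\begin{aligned}\mathbb E\|\hat f_{\rm seg}-f\|^2&\le\big\{\sqrt K(\pi N)^{-m}+\tau\sqrt{|\mathcal P|}\big\}^2+\mu N\tau^2+C\tau^2(|\mathcal P|+\log N)\\&\le P_\tau+C\tau^2\big(\sqrt{N|\mathcal P|}+|\mathcal P|+\log N\big).\end{aligned}\tag{13}$$

It remains to count the splits. For each shape put $p=1/(m+1-\alpha)<1$ and $\vartheta(x)=\min(x,x^p)$. The function $\vartheta$ is increasing and subadditive, and $\vartheta(xy)\le\vartheta(x)(y+y^p)$.

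If $I$ is split, some shape has $\sum_kb_k\Gamma(I,t_k)>1/|\Phi|$. For that shape,
$$\sum_k\vartheta(b_k)\{\Gamma(I,t_k)+\Gamma(I,t_k)^p\}\ge1/|\Phi|.$$
By (12), the sum of $\Gamma(I,t)+\Gamma(I,t)^p$ over all dyadic $I$ with $|I|\le w/N$ is at most a constant $C_w$, uniformly in $t$. Indeed, the sum over positions converges because $p(m+2-\alpha)>1$, and the sum over levels is geometric because $\alpha>-1/2$. Consequently, uniformly in $g\in\mathcal G(a)$,
$$|\mathcal P|\le\frac{2N}{w}+C_w\sum_\varphi\sum_k\vartheta(b_k).\tag{14}$$

Write $T_\varphi(n)=\epsilon(n)n^{\alpha+1-m}$. In both versions of (a), $\epsilon$ is bounded. From $ka_{2k}\le T_\varphi(k)$ and $b_k\asymp a_kN^{m-\alpha}$ we get $b_k\le C(N/k)^{m-\alpha}$. Let $n=\lceil\delta N\rceil$ with $0<\delta\le1$. Since $p(m-\alpha)=1-p$,
$$\frac1N\sum_k\vartheta(b_k)\le\frac1N\Big(\sum_{k\le n}b_k^p+\sum_{k>n}b_k\Big)\le C\Big(\frac nN\Big)^p+C\epsilon(n)\Big(\frac nN\Big)^{\alpha+1-m}.$$

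Taking $\delta=1$ gives $|\mathcal P|=O(N)$, and (13) gives risk $O(P_\tau)$.

If $\epsilon(n)\to0$, let $\tau\to0$ and then $\delta\to0$ to obtain $\sum_k\vartheta(b_k)=o(N)$. By (13) and (14), the upper limit of the maximal risk divided by $P_\tau$ is at most $1+Cw^{-1/2}$. The estimator does not depend on $w$, so we may let $w\to\infty$. $\square$

### 6.5 Proof of Theorem 3

*Sufficiency.* Aggregate the estimators $\Lambda_MY+B_Mh$ over integers $m,M,i\ge1$ and over $h$ in a minimal $2^{-i}$-net of $\mathcal G$. Use the weights
$$\ell=2\log(2m)+2\log(2M)+2\log(2i)+H(2^{-i}).$$
Fix $\eta\in(0,1)$. Take $M=N$ and $2^{-i}\in(\eta\sqrt{P_\tau}/2,\eta\sqrt{P_\tau}]$. Since $P_\tau\asymp N^{-2m}$, we have $\ell=o(N)$. Proposition 1 bounds the risk by
$$\{\sqrt K(\pi N)^{-m}+\eta\sqrt{P_\tau}\}^2+\mu N\tau^2+o(P_\tau)\le(1+C\eta+o(1))P_\tau .$$
Let $\eta\to0$. Proposition 2 gives the matching lower bound.

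*Necessity.* If $\mathcal G$ is not totally bounded, it contains an infinite bounded $d$-separated set for some $d>0$. Lemma 1 then gives $R_\tau(\mathcal W+\mathcal G)\ge d^2/30$ for every $\tau$.

Suppose now that $H$ is finite but is not $o(\varepsilon^{-1/m})$. We pass from global to local entropy as in Yang and Barron (1999). Let $h(\varepsilon)$ be the logarithm of the largest size of an $\varepsilon$-separated subset of $\mathcal G$ lying in a ball of radius $2\varepsilon$. Then $H(\varepsilon)\le H(2\varepsilon)+h(\varepsilon)$. Summing over dyadic scales shows that $h$ is not $o(\varepsilon^{-1/m})$ either. So $h(\varepsilon)\ge\eta\varepsilon^{-1/m}$ for some $\eta>0$, along a sequence $\varepsilon\to0$.

Along this sequence define $\tau$ by $8\varepsilon^2/\tau^2=\eta\varepsilon^{-1/m}$. Then $\varepsilon^2\asymp N\tau^2$, with constants depending on $\eta$. By Lemma 1, the uniform prior on the separated set has Bayes risk for $g$ at least $\varepsilon^2/30\ge2\delta N\tau^2$, for a fixed $\delta\in(0,1]$.

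Given an estimator $\hat v$ of $B_Ng$, estimate the $k$th coordinate of $g$ by the observed coordinate if $\omega_k\le\delta N$, and by $\hat v_k/\beta_k$ otherwise. The resulting risk is at most
$$(\delta N+m+1)\tau^2+\delta^{-2m}\,\mathbb E\|\hat v-B_Ng\|^2 .$$
Hence $\rho_N(\mathcal G)\ge\delta^{2m}(\delta N-m-1)$. Proposition 2 now gives $\limsup_{\tau\to0}R_\tau(\mathcal W+\mathcal G)/P_\tau>1$. $\square$
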